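# Long refractory period in networks of excitable nodes: phase-dependent bursts, topological chaos at every supercritical coupling and random extinction

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks of excitable nodes with a refractory period can oscillate. In the model of Moosavi, Montakhab and Valizadeh, the period has been reported to be twice the refractory period $m$. We ask whether this rhythm stays regular when $m$ is long. For every fixed coupling $\lambda>1$ and all sufficiently large $m$, we prove that the mean-field map has positive topological entropy. Every integer sequence in a window of length proportional to $m$ occurs as the sequence of intervals between bursts. The cause is that a burst depends on its phase relative to the time step. For a sufficiently small random seed whose phase has a fixed density, any fixed number of intervals, centred and rescaled, become independent and non-degenerate as $m\to\infty$. The same limit describes the dense random network of $N$ nodes started from one active node, when $(\log_\lambda N)/m\to c\in(1,\infty)$, until a burst leaves too few nodes rested and the activity dies. For $1<\lambda\le2$ there is a whole interval of $c$ in which each burst after the first is fatal with a limiting probability strictly between zero and one.

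## Introduction

Networks of excitable nodes are simple models of neuronal activity and of epidemics [2,3]. A node that has fired is usually unavailable for some time, and this refractory period can make the whole population oscillate [4].

Moosavi, Montakhab and Valizadeh [1] studied a purely excitatory random network with a linear, saturating transfer function. In their appendix they derive a mean-field map for a refractory period of $m$ steps. Iterating it, they find a stable fixed point for $1<\lambda<\lambda_p$ and modulated oscillations for $\lambda>\lambda_p$. They report a basic period $2m$ that does not depend on $\lambda$.

Related models have been studied numerically and by formal asymptotics. Girvan *et al.* [5] used the transfer function $1-e^{-y}$ and observed periodic and quasi-periodic outbreaks. They estimated troughs of order $\lambda^{-m^2/2}$ at large coupling, and postulated extinction when a trough falls below $1/N$. Williams-García and Nicolis [6] found positive Lyapunov exponents for the map with $m=2$ and no saturation, at couplings above $3.2$. Closest in mechanism is the work of Muñoz, Nuño and Meacci [7] on two-stage contagion with population turnover. They compute a circle map for the phases of successive outbreaks, and observe chaos when the time step is long enough. They observe none for one-stage contagion. A chaotic large-population limit has been proved for a different model, in which growth and epidemics alternate [8].

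Here we ask what rhythm the model of [1] has when $\lambda$ is fixed and the refractory period is long. We show that topological chaos requires neither inhibition nor strong coupling: it occurs for every $\lambda>1$ once $m$ is large. We also find the limiting law of the intervals between bursts, for the mean-field map with a small random seed and for dense networks whose size is exponential in $m$.

Three ideas are borrowed. Theorem 1 adapts Ushiki's argument against saddle connections of entire maps [9]. The conversion of a small phase dependence into strong expansion by a long relaxation is familiar from kicked oscillators [10]. The use of a branching-process limit as a random initial condition follows [11].

We first define the model. We then analyze one burst, derive a map from each burst to the next, and draw its consequences. Two estimates are proved in the Appendix.

## Model

Fix $\lambda>1$ and $q\in(0,1]$. The weights $w_{ij}$, $i\ne j$, are independent. Each is zero with probability $1-q$ and otherwise uniform on $[0,2\lambda/(qN)]$, and $w_{ii}=0$. Let $A_i(t)\in\{0,1\}$ indicate that node $i$ is active at time $t$.

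A node is *rested* at time $t$ if it was inactive at the times $t-m+1,\dots,t$. In the notation of [1], $m=1+r$. Given the past, rested nodes fire at time $t+1$ independently, with probabilities
$$
f\Big(\sum_j w_{ij}A_j(t)\Big),\qquad f(y)=\min(y,1).
$$
The other nodes do not fire. If $x_t$ is the fraction of active nodes, the rested fraction is
$$
s_t=1-\sum_{j=0}^{m-1}x_{t-j},\qquad\text{so that}\qquad s_{t+1}=s_t-x_{t+1}+x_{t+1-m}. \tag{1}
$$
The mean-field equation of [1] is
$$
x_{t+1}=s_t\,g(x_t),\qquad g(x)=\min(\lambda x,1). \tag{2}
$$
It defines a continuous map $F_m$ of the simplex $\{x\in[0,1]^m:\sum x_j\le1\}$ into itself. The orbit of a *seed* $x_0$ is the solution with $x_t=0$ for $t<0$.

Bursts are detected with a small threshold $h>0$, specified below. Let $t_1$ be the first time with $x_t\ge h$, and let $t_{n+1}$ be the first such time $t\ge t_n+m$.

Throughout, $\log$ denotes the logarithm **to base $\lambda$**. The positive constants $C$ and $c_0$, and those in $O(\cdot)$, do not depend on $m$ or $N$.

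## Results

### Mean-field analysis of a single burst

If nodes never recover, $(s_t,x_t)$ evolves by $P(s,x)=(s-sg(x),\,sg(x))$. For $\lambda x\le1$ this is the polynomial map
$$
Q(s,x)=(s-\lambda sx,\ \lambda sx).
$$
Its fixed point $(1,0)$ has eigenvalues $1$ and $\lambda$.

We use Poincaré's theorem (see [12]). If a polynomial map has a fixed point with an eigenvalue $\lambda$, where $|\lambda|>1$ and no $\lambda^k$ with $k\ge2$ is an eigenvalue, then each eigenvector for $\lambda$ is the derivative at $0$ of an entire curve through the fixed point on which the map acts by $z\mapsto\lambda z$. This gives an entire $\Gamma=(\Gamma_1,\Gamma_2):\mathbb C\to\mathbb C^2$ with
$$
\Gamma(\lambda z)=Q(\Gamma(z)),\qquad \Gamma(z)=\Big(1-\frac{\lambda z}{\lambda-1},\ z\Big)+O(z^2).
$$
Set $(S(u),X(u))=\Gamma(\lambda^u)$ for very negative real $u$, and continue by $(S,X)(u+1)=P((S,X)(u))$. These functions are continuous, $X(u)\le\lambda^u$, and $S(u)=1-\sum_{j\ge0}X(u-j)$. As $u\to-\infty$,
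$$
X(u)=\lambda^u\big(1+O(\lambda^u)\big),\qquad 1-S(u)=\frac{\lambda^{u+1}}{\lambda-1}\big(1+O(\lambda^u)\big). \tag{3}
$$
We take $h=X(u_h)$, where $u_h$ is any number so negative that $X$ is strictly increasing and $S>1/2$ on $(-\infty,u_h+2]$.

The burst with *onset* $T\in\mathbb R$ is the sequence $S_t=S(t-T)$, $X_t=X(t-T)$, $t\in\mathbb Z$. Its *phase* is $T$ modulo $1$. It leaves rested the fraction
$$
\rho(T)=\lim_{t\to\infty}S_t=\prod_{t\in\mathbb Z}\big(1-g(X_t)\big)=1-\sum_{t\in\mathbb Z}X_t ,
$$
which depends only on the phase.

Since $1-g(x)\le e^{-\lambda x}$, we have $\rho\le e^{-\lambda(1-\rho)}$, and clearly $\rho<1$. The convex function $e^{-\lambda(1-y)}-y$ vanishes at $y=1$. It is negative at $y=\lambda^{-2}$, because $\lambda-\lambda^{-1}>2\ln\lambda$. Hence
$$
\rho(T)<\lambda^{-2}. \tag{4}
$$
The open sets $\{T\in[0,1]:S_t<\lambda^{-2}\}$ increase with $t$ and cover $[0,1]$, so $S(u)<\lambda^{-2}$ for all large $u$. It follows that $X(u)\le C\lambda^{-|u|}$, that $S_t\to\rho$ uniformly and geometrically, and that $\rho$ is continuous.

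A phase is *saturated* if $\lambda X_t\ge1$ for some $t$, which is equivalent to $\rho=0$. We then write $t_*$ for the first such $t$.

For $\lambda\le2$ no phase is saturated. Indeed $S_t+X_t<1$, so $\lambda X_{t+1}\le\lambda^2S_tX_t<\lambda^2/4$.

For $\lambda\ge4$ every phase is saturated. Otherwise $X_t<1/\lambda$ for all $t$, and $X$ at least doubles at each step up to the first $t$ with $S_t<2/\lambda$. This would give $1\le S_t+2X_t<4/\lambda$.

With the transfer function $1-e^{-y}$, the fraction $\rho$ would solve the classical final-size equation $\rho=e^{-\lambda(1-\rho)}$ whatever the phase. The present model has no such law at any coupling.

**Theorem 1.** *For every $\lambda>1$, the function $\rho$ is real analytic on $\{\rho>0\}$ and is not constant on any interval of this set.*

*Proof.* Put $\kappa=\lambda^{-1/2}$ and $B=\kappa/(1-\kappa)$, so that $\kappa(1+B)=B$. Consider
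$$
\Omega=\{(s,x)\in\mathbb C^2:|s|+B|x|<\lambda^{-3/2}\}.
$$
On $\Omega$, the image $(s',x')=Q(s,x)$ satisfies $|x'|\le\kappa|x|$ and $|s'-s|\le\kappa|x|$. Thus $\Omega$ is invariant, and $Q^n$ converges on it, uniformly and geometrically, to a holomorphic map $(R,0)$ with $R(s,0)=s$.

Let $T_0$ be unsaturated. By (4), for a large fixed $t$ and all $T$ near $T_0$,
$$
\rho(T)=R\big(\Gamma(\lambda^{t-T})\big).
$$
This proves analyticity.

Suppose that $\rho\equiv\mu>0$ near $T_0$. Since $\partial_sR(\mu,0)=1$, the set $\{R=\mu\}$ near $(\mu,0)$ is a graph $s=\phi(x)$ over a disc $D$ centred at $0$. We may assume that $\phi$ has no zeros. For large $t$, the identity $\Gamma_1=\phi\circ\Gamma_2$ holds on a real interval around $\lambda^{t-T_0}$. It therefore holds on the connected component $O$ of $\Gamma_2^{-1}(D)$ containing that point.

A point $(s',x')\ne(0,0)$ has at most one preimage under $Q$, given by $s=s'+x'$ and $x=x'/(\lambda s)$. That preimage is again different from $(0,0)$. Hence $\Gamma(z_1)=\Gamma(z_2)\neq(0,0)$ implies $\Gamma(\lambda^{-n}z_1)=\Gamma(\lambda^{-n}z_2)$ for all $n$. Since $\Gamma$ is injective near $0$, this forces $z_1=z_2$. Likewise $\Gamma$ omits the fixed point $(\mu,0)$, which is its own only preimage and differs from $\Gamma(0)$. We conclude that $\Gamma_2$ is injective on $O$ and does not vanish there.

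Glue $\mathbb C$ to $D$ by identifying each $z\in O$ with $\Gamma_2(z)$. The graph of this identification is closed in $\mathbb C\times D$, because $O$ is relatively closed in $\Gamma_2^{-1}(D)$. The result is therefore a connected Hausdorff Riemann surface $\mathcal M$. It contains $\mathbb C$ properly, since $0\in D$ is a new point. The function $\Gamma_2$ extends holomorphically to $\mathcal M$, as the coordinate on $D$.

The inclusion $\mathbb C\to\mathcal M$ lifts to an injective holomorphic map into the universal cover of $\mathcal M$. By Liouville's theorem the cover is not a disc. If it were the plane, the lift would be affine and the inclusion would be onto. So the cover is the sphere, and $\mathcal M$ is compact. Then $\Gamma_2$ is constant, a contradiction. ∎

Call a phase *regular* if either $\rho>0$ and $\rho'\ne0$, or it is saturated with $\lambda X_{t_*}>1$. Both conditions are open. Only countably many phases are not regular. This follows from Theorem 1 and from the fact that $\lambda\Gamma_2(z)=1$ has countably many solutions.

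On regular phases define
$$
(\chi,\tau)(T)=
\begin{cases}
\big(0,\ -\log\rho(T)\big), & T\text{ unsaturated},\\[3pt]
\big(1,\ T-t_*-\log\frac{\lambda}{\lambda-1}\big), & T\text{ saturated}.
\end{cases} \tag{5}
$$
These functions have period $1$. The function $\chi$ is locally constant, and $\tau$ is analytic with $\tau'\neq0$. By (4) and compactness, there is $\tau_0>2$ with $\tau\ge\tau_0$ at all unsaturated phases.

### From one burst to the next

We now take $m$ finite and large. Fix any $\gamma\in(0,1/30]$ with $9\gamma<\tau_0-2$, and put
$$
\ell=\lfloor\gamma m\rfloor,\qquad \delta=\lambda^{-\ell},\qquad a(T)=\lfloor T\rfloor-2\ell,\qquad \Theta_t=t-\log x_t .
$$
The quantity $\Theta_t$ is the onset obtained by extrapolating exponential growth from time $t$. A sequence is *primed for $T$* if
$$
|\Theta_t-T|\le\delta\qquad\text{for } a(T)-m<t\le a(T).
$$

To cover the network later, we allow small errors. A *perturbed orbit* is a sequence with $x_t,s_t\ge0$ that satisfies (1) and, from the relevant starting time on,
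$$
x_{t+1}=s_tg(x_t)(1+e_t),\qquad |e_t|\le\delta^2 .
$$
When $0<\lambda x_t\le1$ and $s_t>0$, this reads
$$
\Theta_{t+1}-\Theta_t=-\log s_t-\log(1+e_t). \tag{6}
$$

**Lemma 1.** *Consider a perturbed orbit starting at a time $v\le a(T)-m$. Suppose that $|\Theta_v-T|\le\delta^2$, that $1-s_v=O(m\delta^2)$, and that $\sum_{v\le t<a(T)}|e_t|=O(m^2\delta^2)$. Then, for large $m$, we have $|\Theta_t-T|\le\delta$ for $v\le t\le a(T)$. In particular the orbit is primed for $T$.*

*Proof.* On this time interval $x_t\le2\lambda^{t-T}$, so $\sum_{v-m<t\le a(T)}x_t=O(m\delta^2)$. By (1), $\sum_{v\le t\le a(T)}(1-s_t)=O(m^2\delta^2)$. Summing (6) gives $|\Theta_t-T|=O(m^2\delta^2)\le\delta$. ∎

The next two lemmas are proved in the Appendix. Both concern a sequence that is primed for $T$ and is a perturbed orbit from time $a(T)$ on. We write $k=\lfloor T\rfloor$ and $v=k+m+6\ell$.

**Lemma 2.** *There is an integer $K$, depending only on $\lambda$, such that uniformly in $T$:*

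1. *$x_t=X_t(1+O(\delta))$ for $a(T)-m<t\le k-K$;*
2. *$x_t=X_t+O(\delta)$ for $a(T)-m<t\le v$;*
3. *$x_t=O(\delta^2)$ for $k+6\ell\le t\le v$;*
4. *$s_t=S_t+1-S_{t-m}+O(m\delta)$ for $a(T)\le t\le v$.*

**Lemma 3.** *There is a locally Lipschitz function $\psi$ on the regular phases, independent of $m$ and $\gamma$, with the following property. Let the phase of $T$ lie in a fixed compact set of regular phases. If it is saturated, assume that $e_t\equiv0$. Then, for large $m$, the orbit is primed for $T'=\Theta_v$, and*
$$
T'=T+\chi(T)\binom m2+m\,\tau(T)+\psi(T)+O(m^2\delta). \tag{7}
$$
*Moreover $x_t<h$ for $k+6\ell\le t\le a(T')$. If the phase is unsaturated, then*
$$
s_tx_t\ge c_0\,\lambda^{-(\tau(T)-1)m}\qquad\text{for } a(T)\le t\le a(T'). \tag{8}
$$

The unsaturated case has a simple meaning. For about $m$ steps the activity is multiplied by $\lambda\rho$ instead of $\lambda$. This delays the next onset by $m\log(1/\rho)$, so any dependence of $\rho$ on the phase is amplified by a factor of order $m$.

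By Lemma 1, the orbit of a seed $x_0=\lambda^{-T_1}$ with $T_1\ge2m$ is primed for $T_1$. Lemma 3 then defines onsets $T_2,T_3,\dots$ for as long as the phases stay in a fixed compact set of regular phases. Lemmas 2 and 3 and the choice of $h$ give
$$
t_n=T_n+O(1). \tag{9}
$$
If $T_n+u_h$ stays a fixed distance from the integers, they give more precisely $t_n=\lceil T_n+u_h\rceil$ and $x_{t_n}\ge h+c_0$.

### Sensitive dependence on the seed

**Theorem 2.** *For every $\lambda>1$ there are an interval $I$ of positive length, a number $\chi\in\{0,1\}$ and an integer $m_0$ such that the following holds for $m\ge m_0$. For every infinite sequence of integers*
$$
d_n\in\chi\binom m2+mI,
$$
*some seed has a mean-field orbit with $t_{n+1}-t_n=d_n$ for all $n\ge1$. Moreover,*
$$
h_{\rm top}(F_m)\ge c_0\,\frac{\ln m}{m^{1+\chi}}>0 .
$$
*For $1<\lambda\le2$ we have $\chi=0$ and $I\subset(2,\infty)$.*

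*Proof.* Choose a compact interval $J\subset(0,1)$ of regular phases, of positive length, such that $J+u_h$ contains no integer. On $J$ the function $\chi$ is constant and $\tau$ is strictly monotone. Let $I$ be a compact interval of positive length in the interior of $\tau(J)$.

Put $k_1=2m$ and $k_{n+1}=k_n+d_n$. We construct nested compact intervals $E_n$ of seeds with two properties. First, $T_j\in k_j+J$ on $E_n$ for all $j\le n$. Second, $T_n$ maps $E_n$ continuously onto $k_n+J$.

Start with $E_1=\{\lambda^{-T}:T\in k_1+J\}$. On $E_n$, the next onset $T_{n+1}=\Theta_{k_n+m+6\ell}$ is a continuous function of the seed. By (7),
$$
T_{n+1}=k_n+\chi\binom m2+m\tau(T_n)+O(1).
$$
By the intermediate value theorem, its range contains $k_{n+1}+J$ once $m$ is large, uniformly in $n$. Some compact subinterval $E_{n+1}$ is then mapped exactly onto $k_{n+1}+J$.

A seed in $\bigcap_nE_n$ has $t_n=\lceil T_n+u_h\rceil=k_n+\text{const}$ for all $n$. This proves the first assertion.

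There are at least $m|I|-1$ choices for each $d_j$, and all are at most $Cm^{1+\chi}$. All the orbits just constructed share the same $t_1$. Take two with different $(d_1,\dots,d_n)$. At the first time that is a burst time of only one of them, that orbit has activity at least $h+c_0$ and the other has activity below $h$. We thus have at least $(m|I|-1)^n$ orbits that are pairwise $c_0$-separated by time $t_1+Cnm^{1+\chi}$. The entropy bound follows. ∎

### Statistics of the intervals

Theorem 2 allows the irregular orbits to be exceptional. We now show that, over any fixed number of bursts, irregularity is typical. Let $\chi_n=1$ if $\lambda x_t\ge1$ for some $t_n\le t<t_{n+1}$, and $\chi_n=0$ otherwise.

**Theorem 3.** *Fix $\lambda>1$ and a random variable $Y\ge0$ with a density. Start (2) from the seed $\lambda^{-k_m-Y}$, where $k_m\ge2m$ are integers. Let $U_1=Y\bmod1$, and let $U_2,U_3,\dots$ be uniform phases, with all the $U_n$ independent. As $m\to\infty$,*
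$$
\left(\chi_n,\ \frac{t_{n+1}-t_n-\chi_n\binom m2}{m}\right)_{n\ge1}\ \Longrightarrow\ \big(\chi(U_n),\tau(U_n)\big)_{n\ge1}
$$
*in finite-dimensional distributions. Each $\tau(U_n)$ has a density.*

*Proof.* Define the circle map
$$
G_m(\theta)=\theta+m\tau(\theta)+\psi(\theta)\pmod1
$$
on regular phases, and set $G_m=0$ elsewhere. We claim that for every $\varphi\in L^1$ of the circle and all Borel functions $|\Phi_m|\le1$,
$$
\int\varphi\cdot(\Phi_m\circ G_m)-\int\varphi\int\Phi_m\longrightarrow0. \tag{10}
$$
By linearity and density, it suffices to let $\varphi$ be the indicator of a compact interval $J$ of regular phases. There the lift of $G_m$ is Lipschitz, with derivative $m\tau'+O(1)$ almost everywhere, and $\tau'$ is smooth and nonzero.

Apart from two end pieces of length $O(1/m)$, the interval $J$ therefore splits into intervals $J'$ of length $O(1/m)$, each mapped once around the circle. On each of them $|G_m'|=|J'|^{-1}(1+O(1/m))$. A change of variables gives
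$$
\int_{J'}\Phi_m\circ G_m=|J'|\Big(\int\Phi_m+O(1/m)\Big),
$$
and summing over $J'$ proves (10).

Put $\theta_j=G_m^{j-1}(U_1)$, and let $\varphi_1,\dots,\varphi_n$ be continuous functions bounded by $1$. Apply (10) with $\varphi$ equal to $\varphi_1$ times the density of $U_1$, and with $\Phi_m=\prod_{j=2}^n\varphi_j\circ G_m^{j-2}$. The integral $\int\Phi_m$ is an expression of the same kind, with $n-1$ factors and a uniform initial phase. Induction on $n$ gives
$$
(\theta_1,\dots,\theta_n)\Longrightarrow(U_1,\dots,U_n). \tag{11}
$$

It remains to compare $\theta_j$ with the true phases. Given $\varepsilon>0$, choose an open set whose closure consists of regular phases and which contains $U_1,\dots,U_n$ with probability above $1-\varepsilon$. By (11), the same holds for $\theta_1,\dots,\theta_n$ when $m$ is large. On a compact regular neighbourhood of this set, $G_m$ has local Lipschitz constant $O(m)$. The term $\chi\binom m2$ in (7) is an integer. Hence, on this event, induction on $j$ gives
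$$
\operatorname{dist}(T_j\bmod1,\ \theta_j)=O(m^{j}\delta)\longrightarrow0,\qquad j\le n. \tag{12}
$$
Lemma 2 gives $\chi_j=\chi(T_j)$. The convergence now follows from (7), (9), (11) and (12). Finally, $\tau(U_n)$ has a density because $\tau'\ne0$ at regular phases. ∎

For $1<\lambda\le2$, the intervals are thus spread over a range of width proportional to $m$, lying strictly above $2m$. For $\lambda\ge4$ they are asymptotic to $m^2/2$, with fluctuations of order $m$.

### The finite network

We return to the stochastic model and start it as in the simulations of [1], with one active node and all others rested. Probabilities refer to both the weights and the dynamics.

Let $Y_t$ be a Galton–Watson process with Poisson($\lambda$) offspring and $Y_0=1$, and let $W=\lim\lambda^{-t}Y_t$. We use three standard facts [13, Chapters I and II]. The event $\{W=0\}$ is almost surely the event of extinction. The mean square of $\lambda^{-t}Y_t-W$ is $O(\lambda^{-t})$. The law of $W$ has a positive density on $(0,\infty)$.

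**Theorem 4.** *Fix $\lambda>1$ and $q\in(0,1]$. Let $m,N\to\infty$ with*
$$
\frac{\log N}{m}\to c\in(1,\infty),\qquad \log N\to\theta_0\pmod 1 .
$$
*If $\lambda\le2$, the value $c=\infty$ is also allowed. Let $U_1$ have the law of $\theta_0-\log W\bmod1$ given $W>0$. Let $U_2,U_3,\dots$ be uniform phases, with all the $U_n$ independent, and put*
$$
L=\inf\{n:\rho(U_n)<\lambda^{-1-c}\}\in\{1,2,\dots,\infty\}.
$$
*Then $\mathbb P(t_1<\infty)\to\mathbb P(W>0)$. Given $t_1<\infty$, the total number of bursts converges in distribution to $L$. Jointly with this, the rescaled intervals $(t_{n+1}-t_n)/m$ converge in finite-dimensional distributions to $(\tau(U_n))_{n<L}$.*

The condition on $\log N$ modulo $1$ always holds along a subsequence, and it affects only $U_1$.

*Proof.* Fix the number $n$ of bursts to be followed, and fix $\varepsilon>0$. By Theorem 1, almost every phase is regular and has $\rho\ne\lambda^{-1-c}$. We can therefore choose $\alpha\in(0,1/20)$ with $(1-3\alpha)c>1$, and compact sets of regular phases
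$$
\mathcal K_+\subset\{\rho>0,\ \tau-1<(1-3\alpha)c\},\qquad \mathcal K_-\subset\{\rho<\lambda^{-1-c-4\alpha}\},
$$
whose interiors together contain $U_1,\dots,U_n$ with probability above $1-\varepsilon$. If $c=\infty$, then $\mathcal K_-$ is empty.

Decrease $\gamma$ so that $\gamma\le\alpha/8$ and, if $c<\infty$, so that $(c+\alpha)(1-2\gamma)>c$. Then $N^{-\alpha/4}\le\delta^2$ for large $m$. Write $Z_t=Nx_t$, and let $\mathcal F_t$ be the history up to time $t$, including the weights. "With high probability" means with probability tending to one.

*Step 1: the noise.* The weights are independent and bounded by $C/N$. An $N\times N$ matrix with independent centred entries bounded by $1$ has operator norm $O(\sqrt N)$ with high probability [14, Theorem 4.4.5]. Together with Hoeffding's inequality, this lets us assume
$$
\Big\|w-\frac\lambda N\mathbf 1\mathbf 1^{\mathsf T}\Big\|\le \frac{C}{\sqrt N},\qquad \max_j\Big|\sum_iw_{ij}-\lambda\Big|\le N^{-1/3}. \tag{13}
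$$
Since $f$ is 1-Lipschitz, the Cauchy–Schwarz inequality over the rested nodes gives
$$
\big|\mathbb E[Z_{t+1}\mid\mathcal F_t]-Ns_tg(x_t)\big|\le C\sqrt{s_tZ_t}. \tag{14}
$$
Each rested node fires with probability at most $CZ_t/N$, so the conditional variance of $Z_{t+1}$ is at most $Cs_tZ_t$. As $g(x)\ge x$, the relative error satisfies $\mathbb E[e_t^2\mid\mathcal F_t]\le C/(s_tZ_t)$. By Chebyshev's inequality and a union bound, with high probability
$$
|e_t|\le N^{-\alpha/3}\quad\text{whenever } t\le(\ln N)^2\text{ and } s_tZ_t\ge N^\alpha. \tag{15}
$$

*Step 2: ignition.* Let $v_0=\lfloor2\alpha\log N\rfloor$. As long as at most $N^{1/5}$ firings have occurred, $Z_{t+1}$ is conditionally a sum of independent Bernoulli variables with parameters $O(N^{-4/5})$. By (13), these parameters sum to $\lambda Z_t+O(N^{-2/15})$. Le Cam's inequality puts the conditional law of $Z_{t+1}$ within $O(N^{-2/15})$ of Poisson($\lambda Z_t$) in total variation.

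Also $\mathbb E\sum_{t\le v_0}Y_t=O(N^{1/10})$. We can thus couple the two processes so that, with high probability, $Z_t=Y_t$ for $t\le v_0$ and $1-s_{v_0}\le N^{-4/5}$.

On $\{W=0\}$ the activity is, with high probability, extinct by time $v_0$ without a burst. On $\{W>0\}$ put $T_1=\log(N/W)$. Then $\Theta_{v_0}-T_1$ is of order $N^{-\alpha}$ in probability. Hence, with high probability, $|\Theta_{v_0}-T_1|\le\delta^2$ and $v_0\le a(T_1)-m$. The second inequality uses $(1-2\alpha)c>1+2\gamma$.

*Step 3: surviving bursts.* Let $\zeta$ be the first time $t\ge v_0$ at which $s_tZ_t<N^\alpha$ or $t\ge(\ln N)^2$. Define $\tilde x$ to agree with $x$ up to time $\zeta$ and to follow (2) afterwards. By (15), $\tilde x$ is a perturbed orbit. Its errors before time $a(T_1)$ sum to at most $N^{-\alpha/4}$, so Lemma 1 shows that it is primed for $T_1$.

Lemma 3 applies to $\tilde x$ for as long as the phases lie in $\mathcal K_+$. Up to $n$ such passages take a total time $O(\ln N)$. Before $a(T_1)$ we have $N\tilde s_t\tilde x_t\ge c_0WN^{2\alpha}$ by Lemma 1. During the passages we have $N\tilde s_t\tilde x_t\ge c_0N^{2\alpha}$ by (8). So, with high probability, $\zeta$ does not occur in this period, and $x=\tilde x$ throughout it.

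The density of $T_1\bmod1$ converges in $L^1$ to that of $U_1$. Therefore (11) holds with $\theta_1=T_1\bmod1$, and (12) holds up to and including the first phase in $\mathcal K_-$. It remains to prove that a burst with phase in $\mathcal K_-$ is, with high probability, the last.

*Step 4: extinction.* Let the $j$-th burst have its phase in $\mathcal K_-$. Let $\nu$ be the first time $t\ge t_j$ with $s_t\le\lambda^{-1-c-3\alpha}$. This is a stopping time.

For $\tilde x$, Lemma 2 shows that the corresponding time is $T_j+O(1)$. From $a(T_j)$ until just before it, $\tilde s_t\ge c_0$. On the same interval $\tilde x_t\ge c_0\delta^2$: use Lemma 2(1), and then $\tilde x_{t+1}\ge\tilde s_t\tilde x_t/2$ for the boundedly many remaining steps. Hence $\zeta$ does not occur earlier, and $x=\tilde x$ up to time $\nu$.

The nodes that recover during $(\nu,\nu+m-\ell]$ fired during $(\nu-m,\nu-\ell]$. By Lemma 2 they form a fraction $O(m\delta)$ of the network. We are therefore on the $\mathcal F_\nu$-measurable event
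$$
s_\nu+\sum_{\nu-m<t\le\nu-\ell}x_t\le\lambda^{-1-c-2\alpha}.
$$
On this event $s_t\le\lambda^{-1-c-2\alpha}$ for $\nu\le t\le\nu+m-\ell$, whatever the later firings are. For these times (14) gives
$$
\mathbb E[Z_{t+1}\mid\mathcal F_t]\le\lambda^{-c-2\alpha}Z_t+C\sqrt{Z_t}\le\lambda^{-c-\alpha}Z_t+C'.
$$
Since $N\lambda^{-(c+\alpha)(m-2\ell)}\to0$, we obtain $\mathbb E[Z_t\mid\mathcal F_\nu]\le C$ for the last $\ell$ of these times.

Fix $M$. By Markov's inequality, the conditional probability that $Z_t>M$ at half or more of these $\ell$ times is at most $2C/M$. Whenever $Z_t\le M$, no node fires at the next step with probability at least $(1-CM/N)^N\ge p_M>0$. The conditional probability of surviving to time $\nu+m-\ell$ is thus at most
$$
2C/M+(1-p_M)^{\ell/2-1}.
$$
Letting $m\to\infty$ and then $M\to\infty$ shows that it tends to zero. Since $\nu+m-\ell<t_j+m$, there is no further burst. Letting $\varepsilon\to0$ completes the proof. ∎

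In the limit, each burst after the first is fatal with probability
$$
\pi(c)=\operatorname{Leb}\{\theta\in[0,1):\rho(\theta)<\lambda^{-1-c}\}.
$$
For $1<\lambda\le2$, put $c_-=-1-\log\max\rho$ and $c_+=-1-\log\min\rho$. Inequality (4) and Theorem 1 give $1<c_-<c_+<\infty$. They also show that $\pi$ decreases continuously and strictly from $1$ to $0$ on $[c_-,c_+]$. The transition from a single burst to an unbounded number of bursts therefore occupies a whole interval of values of $(\log N)/m$. Inside this interval the limiting number of bursts is random and has a geometric tail.

## Concluding Remarks

For every supercritical coupling, a long enough refractory period makes the mean-field map of [1] topologically chaotic. For small random seeds and for exponentially large dense networks, the limiting intervals between bursts are determined by the single-burst functions (5).

These results are compatible with the period $2m$ seen in [1]. For $m\ge3$, the linearization of (2) at its positive fixed point, when that point is unsaturated, is
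$$
u_{t+1}=u_t-\frac{\lambda-1}{m}\sum_{j=0}^{m-1}u_{t-j}.
$$
It has the solutions $e^{\pm i\pi t/m}$, of period $2m$, at $\lambda=1+m(1-\cos(\pi/m))$. For $m=4$ this coupling is about $2.17$, just below the value $2.2$ used in [1]. The period $2m$ thus describes the onset of oscillation, and Theorem 3 shows that it does not persist at fixed $\lambda$ as $m$ grows.

We have not proved that $F_m$ has a strange attractor for any fixed $m$. Theorem 3 concerns a fixed number of bursts as $m\to\infty$, and it does not exclude stable cycles. The bound $m_0$ in Theorem 2 is not explicit, and we expect it to be extremely large when $\lambda$ is close to $1$.

## Numerical details

No proof relies on computation, and the following values are only illustrations. Iterating $P$ from $\Gamma(0.01)$ and from $\Gamma(0.01\sqrt\lambda)$ compares two phases half a step apart. At $\lambda=2.5$ this gives $\rho\approx0.0206$ and $\rho\approx0.0219$. At $\lambda=2$ both values round to $0.1313$. For $\lambda=10$, $m=4$ and the saturated onset $T\approx0.507$, direct iteration of (2) and formula (7) without its error term both give $T'\approx9.96$.

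## Appendix: Passage through one refractory period

We shift time by an integer so that $T\in[0,1)$. Then $k=0$, $a=a(T)=-2\ell$ and $v=m+6\ell$.

### Proof of Lemma 2

Priming and (3) give $x_t=X_t(1+O(\delta))$ for $a-m<t\le a$. Since $x_{t+1}\le\lambda(1+\delta^2)x_t$ from time $a$ on, we have
$$
x_t\le2\lambda^t\qquad\text{for } a-m<t\le0 .
$$
Choose $K$ so that $\sum_{j\le-K}2\lambda^{j+1}\le1/2$, and so that $S(u)\le\lambda^{-2}$ and $\lambda X(u)\le1/2$ for $u\ge K-1$.

*The rise.* For $a\le t\le-K$, both $s_t$ and $S_t$ are at least $1/2$, and neither sequence saturates. Let $\Delta_t=\max_{a-m<j\le t}|\ln(x_j/X_j)|$. By (1),
$$
|s_t-S_t|\le C\lambda^t(\Delta_t+\lambda^{-m}).
$$
Consequently
$$
\Delta_{t+1}\le(1+C\lambda^t)\Delta_t+C\lambda^{t-m}+2\delta^2 .
$$
Since $\Delta_a=O(\delta)$ and $\sum_{t\le0}\lambda^t<\infty$, we get $\Delta_{-K}=O(\delta)$. This proves item 1.

*The peak.* For $-K\le t<K$ we have $(s_{t+1},x_{t+1})=P(s_t,x_t)+O(\delta^2)$, and $P$ is Lipschitz. So $(s_t,x_t)=(S_t,X_t)+O(\delta)$ up to time $K$.

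*The decay.* For $K\le t\le m-\ell$, equation (1) gives
$$
s_t\le s_K+\sum_{j\le-\ell}2\lambda^j\le\lambda^{-3/2}.
$$
Hence $x_{t+1}\le\lambda^{-1/3}x_t$ and $\lambda x_t<1$ in this range.

Put $\xi_t=|x_t-X_t|$ and $\eta_t=|s_t-S_t|$, and take $\kappa$ and $B$ as in Theorem 1. For $K\le t<m-\ell$,
$$
\xi_{t+1}\le\kappa\xi_t+\lambda X_t\eta_t+\delta^2,\qquad \eta_{t+1}\le\eta_t+\xi_{t+1}+2\lambda^{t+1-m}.
$$
Because $\kappa(1+B)=B$, the combination $H_t=\eta_t+B\xi_t$ satisfies
$$
H_{t+1}\le(1+CX_t)H_t+C\delta^2+C\lambda^{t-m}.
$$
As $\sum_tX_t\le1$, we obtain $H_t=O(\delta)$ up to time $m-\ell$.

*The recovery.* For $m-\ell\le t\le v$,
$$
x_t\le C\lambda^{-(m-\ell)/3+7\ell}=O(\delta^2),
$$
since $m\ge30\ell$. Also $X_t=O(\delta^2)$ in this range, which completes item 2. Together with the decay bound $x_t\le C\lambda^{-t/3}$, this proves item 3. Summing item 2 in (1) proves item 4. ∎

### Proof of Lemma 3

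All estimates are uniform on the given compact set of phases.

*Unsaturated phases.* Here $\rho\ge c_0$. The product formula for $\rho$ gives $\lambda X_t\le1-\rho$. By Lemma 2, equation (6) therefore applies for $a\le t<v$, and
$$
\log s_t=O(m\delta)+
\begin{cases}
\log S_t, & t\le m/2,\\
\log(\rho+1-S_{t-m}), & t>m/2 .
\end{cases} \tag{16}
$$
We sum over $a\le t<v$ and extract $\log\rho$ from each of the $m$ terms with $0<t\le m$. The remaining series converge geometrically, and their omitted tails are $O(\delta^2)$. This gives (7) with
$$
\psi(T)=-\sum_{t\in\mathbb Z}\log\frac{S_t\,(\rho+1-S_t)}{\rho}.
$$
By the proof of Theorem 1, $S_t=\Gamma_1(\lambda^{t-T})$ approaches its limits $1$ and $\rho$ geometrically, uniformly for $T$ in a complex neighbourhood of any unsaturated phase. So $\psi$ is analytic.

Partial sums of (16) give
$$
\log x_t=t-\tau\min\big(\max(t,0),m\big)+O(1),\qquad a\le t\le v .
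$$
The right side is at least $-(\tau-1)m-C$. Since also $s_t\ge c_0$, the bound (8) holds up to time $v$.

*Saturated phases.* Here $e_t\equiv0$, $t_*$ is bounded, and $\lambda X_{t_*}\ge1+c_0$. Put
$$
\sigma=\lambda^{t_*+1-m-T},\qquad p=g(S_{t_*})\in[c_0,1],\qquad \beta=1+(\lambda-1)p\le\lambda .
$$
By Lemma 2, $\lambda x_{t_*}>1$, so all rested nodes fire and $x_{t_*+1}=s_{t_*}$. Equations (1) and (2) then give
$$
s_{t_*+1}=x_{t_*+1-m}=\sigma(1+O(\delta)),\qquad x_{t_*+2}=p\sigma(1+O(\delta)).
$$
In particular,
$$
\Theta_{t_*+2}=T+m+1-\log p+O(\delta). \tag{17}
$$

For $t\ge t_*+2$,
$$
s_t=\sum_{j=t_*+1-m}^{t-m}x_j-\sum_{j=t_*+2}^{t}x_j . \tag{18}
$$
For $t\le m-\ell$ the first sum is $O(\lambda^{t-m})$. Hence $x_{t_*+3}=O(\sigma^2)$, and $x_t$ then decreases until time $m-\ell$. It follows that $x_t=O(\sigma^2\lambda^{7\ell})$ for $t_*+3\le t\le v$. The second sum in (18) is therefore $p\sigma(1+O(\delta))$ for all $t_*+2\le t\le v$.

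The first sum in (18) equals $(S_{t_*-m}-S_{t-m})(1+O(m\delta))$. This follows from Lemma 2(1) when $t-m\le-K$. Otherwise it follows from Lemma 2(2), because the sum is then bounded below. By (3),
$$
1-S_{t_*-m}=\frac{\sigma}{\lambda-1}\big(1+O(\sigma)\big),\qquad \frac{\sigma}{1-S_{t-m}}=(\lambda-1)\lambda^{t_*-t}+O(\sigma).
$$
Substituting in (18), we find for $t_*+2\le t\le v$
$$
s_t=(1-S_{t-m})\big(1-\beta\lambda^{t_*-t}+O(m\delta)\big). \tag{19}
$$
The last factor is bounded below, since $\beta\lambda^{t_*-t}\le1/\lambda$.

For $j>t_*$ we have $S_j=0$. For $j\le t_*$, definition (5) and expansion (3) let us write
$$
\log(1-S_j)=(j-t_*)-\tau(T)+y_j(T).
$$
Here $y_j$ is analytic and is $O(\lambda^j)$, uniformly in a complex neighbourhood of $T$. Thus
$$
\sum_{t=t_*+2}^{v-1}\log(1-S_{t-m})=-\binom{m-1}{2}-(m-1)\tau+\sum_{j\le t_*}y_j+O(\sigma).
$$
We now sum (6) from $t_*+2$ to $v-1$, using (17), (19) and $\binom{m-1}{2}+m+1=\binom m2+2$. This gives (7) with
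$$
\psi=2-\tau-\log p-\sum_{j\le t_*}y_j-\sum_{i\ge2}\log(1-\beta\lambda^{-i}).
$$
This function is locally Lipschitz, because $p$ is.

*Priming for the next burst.* In both cases (7) and $9\gamma<\tau_0-2$ imply $v\le a(T')-m$ for large $m$. Lemma 2(3) gives $1-s_v=O(m\delta^2)$. There are $O(m^2)$ steps from $v$ to $a(T')$, so the errors in that period sum to $O(m^2\delta^2)$.

Lemma 1 now shows that the orbit is primed for $T'$, with $x_t=\lambda^{t-T'}(1+O(\delta))$ and $s_t=1-O(m\delta^2)$ for $v\le t\le a(T')$. This extends (8) to time $a(T')$ in the unsaturated case. Together with Lemma 2(3), it also gives $x_t=O(\delta^2)<h$ for $6\ell\le t\le a(T')$. ∎
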